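# The critical penalty for Cox models with high dimensional covariates and no cap on model size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theory of forward regression for Cox models, stopped by an extended Bayesian information criterion (EBIC), compares only models below a prescribed size. It bounds the number of steps through the total log partial likelihood available, which is about $d\ln n$ for $d$ events among $n$ subjects. We ask how much of this total can be gained by chance, per covariate, when all subsets of $p$ covariates compete. The answer is $\ln p+2\ln\ln p+O(\ln\ln n)$. The upper bound needs no condition on the inactive covariates and rests on a new finite-sample tail inequality for the partial likelihood ratio. The lower bound is attained by about $d\ln n/\ln p$ Gaussian noise covariates that rank the failures perfectly. Consequently, when $\ln p\asymp n^a$, EBIC with $\eta=1$, minimized over all $2^p$ models, is consistent for identifiable models if $a<1/4$, and it fails on pure Gaussian noise if $1/4<a<1/2$. For the recommended value of $\eta$, the transition is at $a=1/12$.

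*Keywords:* Extended Bayesian information criterion, forward selection, minimal penalty, monotone likelihood, partial likelihood

## 1. Introduction

Survival studies with molecular predictors often have far more covariates ($p$) than subjects ($n$), and an information criterion usually decides how many are kept. Hong, Zheng and Li [1] add covariates to a Cox model one at a time and stop when a version of the EBIC of [2] increases. They bound the number of steps by noting that the log partial likelihood cannot exceed zero. Their analysis is confined to models of size at most $\rho$, where $\rho^4\ln p/n\to0$. EBIC for Cox models was studied earlier in [3], and a greedy algorithm with a related criterion was analyzed in [4]. As far as we know, all such results limit the size of the competing models.

The criterion itself contains no such limit. Moreover, the total used in [1] has order $n\ln n$, whereas its analogue for binary responses has order $n$. How quickly can inactive covariates use up this total, and what does the criterion select when the cap is removed?

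For linear regression, selection from large model lists and minimal penalties are well studied [5, 6]. The best spurious fit of small generalized linear models was derived in [7]. Closest to our upper bound is [8], which shows that the log likelihood ratio of any $k$-dimensional logistic model exceeds $x$ with probability at most $(en/k)^ke^{-x}$. A bound of that form would not settle our question, since a factor $n$ per dimension costs more than the whole margin that EBIC has to spare. Closest to our lower bound are Cover's count of the orderings induced by a fixed set of covariates [9] and the phase transition for the existence of the Cox estimator [10]. Neither involves selecting covariates.

This paper makes three contributions. First, we prove a tail bound for the partial likelihood ratio that holds for arbitrary covariates in every dimension and depends on $n$ only through logarithms. Second, we deduce selection consistency over all subsets. Third, we show that the required penalty is sharp to second order. The obstruction is a large model with infinite coefficients. In a range of dimensions, forward regression returns the correct model while exact minimization of the same criterion does not.

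Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses their scope. The lemmas and proofs are in the appendix.

## 2. Partial likelihood-based selection without a size cap

Let $n,p\ge3$. The design $\mathbf X\in\mathbb R^{n\times p}$ is fixed, or conditioned upon, unless stated otherwise. The survival times $T_i$ and censoring times $C_i$ are mutually independent. The law of $C_i$ may depend on $i$, and $T_i$ has hazard
$$\lambda_0(t)\exp(\theta_i^0),\qquad \theta^0=\mathbf X\beta_0 .$$
We observe $Y_i=\min(T_i,C_i)$ and $\delta_i=I(T_i\le C_i)$. Write $d=\sum\delta_i$, $\mathcal M=\{l:\beta_{0l}\ne0\}$ and $s=|\mathcal M|$.

Let $I_j$ be the subject who fails at the $j$th event time, $R_j$ the risk set at that time, and $r_j=|R_j|$. For $\theta\in\mathbb R^n$ and $S\subset\{1,\dots,p\}$, put
$$\ell(\theta)=\sum_{j=1}^d\Big\{\theta_{I_j}-\ln\sum_{l\in R_j}e^{\theta_l}\Big\},\qquad \hat\ell_S=\sup_\beta\ell(\mathbf X_S\beta).$$
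The supremum need not be attained. We call $S$ *saturated* if $\hat\ell_S=0$. The total increment available is
$$\Lambda=-\hat\ell_\emptyset=\sum_j\ln r_j,\qquad \ln d!\le\Lambda\le d\ln n .$$

We study the criteria
$$\mathrm{IC}_\xi(S)=-2\hat\ell_S+2\xi|S|.$$
The EBIC of [1] is the case $\xi=\frac12\ln d+\eta\ln p$. That paper considers $\eta\le1$ and recommends $\eta=1-\ln d/(3\ln p)$. Forward regression starts from $\emptyset$, repeatedly adds the covariate that raises $\hat\ell_S$ most, and stops just before the criterion first increases.

## 3. Theoretical Properties

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $N(h)=\sum_i\min(1,h_i^2)$. Let $U$ be the span of the centered active columns of $\mathbf X$.

### 3.1. Regularity conditions

(A) $\|\theta^0\|_\infty\le B$.

(B) $\Pr(\delta_i=1)\ge\omega>0$ for every $i$.

(C) For some $\tau$, $C_i\le\tau$ and $\Pr(Y_i\ge\tau)\ge\omega$ for every $i$.

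(D) $s$ is fixed, and $\|g\|_\infty\le Kn^{-1/2}\|g\|$ for all $g\in U$.

(E) For some $\epsilon_0>0$, $N(\mathbf X_S\beta+z\mathbf 1-\theta^0)\ge n^{\epsilon_0}(\ln p)^2$ for all $\beta$, all $z\in\mathbb R$, and all $S\not\supset\mathcal M$ with $|S|\le\ln p$.

Put $\Gamma=e^B\omega^{-1}\ln(en)\ge2$. In asymptotic statements $B$, $\omega$ and $K$ are fixed, so $\ln\Gamma=O(\ln\ln n)$.

Conditions (A)–(D) leave the inactive covariates unrestricted: they may be collinear, sparse or heavy-tailed. Condition (D) holds when the active covariates are bounded and their sample covariance has eigenvalues bounded away from zero.

Condition (E) expresses identifiability. Suppose all covariates are bounded and $(\mathbf 1,\mathbf X_S)^\top(\mathbf 1,\mathbf X_S)/n$ has eigenvalues bounded away from zero for $|S|\le s+\ln p$. Since $N(g)\ge\|g\|^2/\max(1,\|g\|_\infty^2)$, the left side in (E) is then at least of order $n\min(\min_{l\in\mathcal M}\beta_{0l}^2,1/\ln p)$. Thus (E) holds for fixed nonzero coefficients in the range of Theorem 2.

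### 3.2. Main results

**Theorem 1.** *There is an absolute constant $c_1$ with the following property. Under Conditions (A) and (B), for every integer $k\ge1$, every subspace $V\subset\mathbb R^n$ of dimension at most $k$, and every $x\ge k$,*
$$\Pr\Big\{\sup_{h\in V}\ell(\theta^0+h)-\ell(\theta^0)>x\Big\}\le\Big(\frac{\Gamma^{c_1}x^2}{k}\Big)^ke^{-x}.$$

The factor $k^{-k}$ and the coefficient one in the exponent allow this bound to be summed over all models.

**Corollary 1.** *Let $b=2\ln\ln p+c_2\ln\Gamma$, with $c_2$ a sufficiently large absolute constant, and let $\xi^*=\ln p+b$. Under Conditions (A) and (B), with probability at least $1-1/\Gamma$,*
$$\hat\ell_S\le\ell(\theta^0)+|S\setminus\mathcal M|\,\xi^*+s(b+\ln s)\qquad\text{for all }S\subset\{1,\dots,p\},\tag{1}$$
*where $0\ln0=0$.*

For example, suppose $\xi>\xi^*$ and forward regression has covered $\mathcal M$ by step $k$. Each further accepted step gains at least $\xi$, so (1) permits at most $\{(k-s)\xi^*+s(b+\ln s)\}/(\xi-\xi^*)$ of them. The next theorem removes the effect of the last term in (1).

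**Theorem 2.** *Assume Conditions (A)–(D), $p\ge n$, and $\ln p\le n^a$ for some $a<1/3$. Suppose that, for some constants $\epsilon,A_0>0$ and with probability tending to 1,*
$$\ln p+2\ln\ln p+\epsilon\ln n\le\xi\le A_0\ln p .$$
*Then, with probability tending to 1,*

*(i) $\mathrm{IC}_\xi(S)>\mathrm{IC}_\xi(\mathcal M)$ for every $S\supsetneq\mathcal M$;*

*(ii) if Condition (E) also holds, $\mathcal M$ is the unique minimizer of $\mathrm{IC}_\xi$ over all $2^p$ models.*

For $p\asymp n^\kappa$ with $\kappa>1$, the hypothesis on $\xi$ holds for EBIC when $\eta>1-1/(2\kappa)$. This is the familiar condition of [2], now with no cap. We next show that the term $2\ln\ln p$ is needed.

**Theorem 3.** *Let $\beta_0=0$, and let the entries of $\mathbf X$ be iid standard normal and independent of the outcomes. Assume Condition (B) and $n^\kappa\le p\le\exp(\sqrt n)$ for some $\kappa>2$. There is $c_3=c_3(\omega,\kappa)$ such that, with*
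$$\xi_*=\ln p+2\ln\ln p-2\ln\ln n-c_3,$$
*a saturated model of size at most $\Lambda/\xi_*$ exists with probability tending to 1.*

A heuristic count explains this value. Without censoring, $k$ covariates induce roughly $(n^2/k)^k$ orderings [9], and there are roughly $(p/k)^k$ subsets of size $k$. The product $\{p(n/k)^2\}^k$ reaches $n!$ when $n/k\approx\ln p/\ln n$.

Since $\xi^*-\xi_*=O(\ln\ln n)$, the two bounds locate the critical penalty.

**Corollary 2.** *Under the conditions of Theorem 3, for fixed $\epsilon>0$ and with probability tending to 1,*

*(i) the smallest saturated model has size between $\Lambda/\xi^*$ and $\Lambda/\xi_*$;*

*(ii) if $\xi>\xi^*$, the empty model is the only minimizer of $\mathrm{IC}_\xi$, while if $0<\xi\le\ln p+2\ln\ln p-\epsilon\ln n$, every minimizer has $\{1+o(1)\}d\ln n/\ln p$ covariates;*

*(iii) for every $\eta\in[0,1]$, the criterion $-2\hat\ell_S+|S|\ln n+2\eta\ln\binom p{|S|}$, which is the form used in [2], prefers a saturated model to the true model;*

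*(iv) if $\ln p\le n^a$ for some $a<1/3$ and $\xi\ge\ln p+1$, forward regression stops at the empty model.*

By part (iii) and Theorem 2, the two usual forms of EBIC are not interchangeable. For polynomial $p$ in this range, the linear penalty of [1] can do without a cap and the binomial penalty cannot. For larger $p$, the linear penalty has a threshold of its own.

**Corollary 3.** *Let $\ln p\asymp n^a$ with $0<a<1/2$. Set $a^*=1/4$ if $\eta=1$, and $a^*=1/12$ if $\eta=1-\ln d/(3\ln p)$. Let $\hat{\mathcal M}$ minimize the EBIC of [1] over all subsets.*

*(i) If $a<a^*$ and Conditions (A)–(E) hold, then $\Pr(\hat{\mathcal M}=\mathcal M)\to1$.*

*(ii) If $a>a^*$, then in the setting of Theorem 3, $\hat{\mathcal M}$ consists of $\{1+o_p(1)\}d\ln n/\ln p$ inactive covariates.*

For $a^*<a<1/3$, forward regression is therefore correct on Gaussian noise although the global minimizer is not.

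Gaussian linear regression with known variance has no transition in this range. There, $\Pr(\chi_k^2/2>k\xi)\le(2e\xi)^{k/2}e^{-k\xi}$, and a union bound shows that $\xi=\ln p+\frac12\ln n$ prevents overfitting whenever $\ln p=o(n)$.

## 4. Concluding Remarks

On the deviance scale, the critical penalty per covariate is $2\ln p+4\ln\ln p+O(\ln\ln n)$. Adding $4\ln\ln p$ per covariate to either EBIC in Corollary 3 restores consistency throughout the range of Theorem 2. The constants are not optimized, and we make no claim about finite-sample performance.

Some dependence on $\omega$ is unavoidable, as in the Vandermonde example of [8]. Take $\beta_0=0$, the two covariates $u_i$ and $u_i^2$ with distinct $u_i$, and a common follow-up time so short that $\Pr(d=1)$ stays bounded away from zero. When $d=1$, multiples of $-(u_i-u_{I_1})^2$ saturate the model and gain $\ln n$.

We have not determined the $O(\ln\ln n)$ term, which is comparable with $2\ln\ln p$ when $p$ is polynomial in $n$. Theorem 3 also leaves open the ranges $p\le n^2$ and $\ln p>\sqrt n$.

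## Appendix

### Preliminary lemmas

The letter $c$ denotes absolute constants, and $A$ denotes constants that may depend on the fixed quantities in the statement being proved. Both may change from line to line.

For $h\in\mathbb R^n$, let $w_j^h$ be the probability vector on $R_j$ proportional to $\exp(\theta_i^0+h_i)$. Put
$$G(h)=\ell(\theta^0+h)-\ell(\theta^0),\qquad H(h)=\sum_j\Big\|\sqrt{w_j^h}-\sqrt{w_j^0}\Big\|^2 .$$
Both are unchanged when a constant is added to $h$. For any set $J$ of subjects,
$$\sum_jw_j^h(J)\le2\sum_jw_j^0(J)+2H(h).\tag{2}$$

We use the following standard count [11, Chapter 4]. For $T$ affine functions $f_1,\dots,f_T$ on a space of dimension at most $k$, the *pattern* $(I\{f_a(h)>0\})_{a\le T}$ takes at most $\sum_{i\le k}\binom Ti$ values. This sum is at most $(T+1)^k$, and at most $(eT/k)^k$ if $T\ge k$. The concentration inequalities used below can be found in [12].

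**Lemma 1.** *For each nonempty set $R$ of subjects, let $q(\cdot\mid R)$ be a nonrandom probability vector on $R$. Then $\Pr\{\sum_j\ln q(I_j\mid R_j)-\ell(\theta^0)\ge v\}\le e^{-v}$ for all $v$.*

**Lemma 2.** *For every $h$, $H(h)\le2G(h/2)-G(h)$. If $\sup_VG>x>0$ on a subspace $V$, then some $h\in V$ has $G(h)=x$ and $H(h)\le x$.*

In Lemmas 3–5, Conditions (A) and (B) hold, and $V,k,x$ are as in Theorem 1. We set $W=V+\mathrm{span}(\mathbf 1)$ and $m=\Gamma^{c_0}x$, where $c_0\ge2$ is a sufficiently large absolute constant. In particular, $m\ge2(k+1)$.

**Lemma 3.** *With probability at least $1-2e^{-x}$, every $h\in W$ with $H(h)\le x$ satisfies $N(h+z\mathbf 1)\le m$ for some $z\in\mathbb R$.*

For a set $J$ of subjects, define the event
$$\mathcal B_J=\big\{\exists h\in W:\ \|h_{J^c}\|_\infty\le1,\ \|h_{J^c}\|^2\le m,\ G(h)=x,\ H(h)\le x\big\}.$$

**Lemma 4.** *For every event $\Omega$,*
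$$\Pr\big(\Omega\cap\{\sup\nolimits_VG>x\}\big)\le2e^{-x}+\Gamma^{ck}\max_{|J|\le25m}\Pr(\Omega\cap\mathcal B_J).$$

**Lemma 5.** *If $|J|\le25m$, then $\Pr(\mathcal B_J)\le(\Gamma^cx^2/k)^ke^{-x}$.*

The next lemma says that the active covariates contribute no power of $x$. Its proof uses Theorem 1, which depends only on Lemmas 1–5.

**Lemma 6.** *Assume Conditions (A)–(D), and fix $k\ge1$ and $a'<1/3$. Let $\dim V\le k$, $y\ge0$ and $y+k+s+2\le x\le n^{a'}$. Let $\Omega_y$ be the event that $\sup_UG\le y$ and at least $\omega n/2$ subjects have $Y_i\ge\tau$. For large $n$, uniformly in $V$, $x$ and $y$,*
$$\Pr\big(\Omega_y\cap\{\sup\nolimits_{U+V}G>x\}\big)\le\Gamma^Ax^{2k}e^{y-x}.$$

For the last lemma, fix outcomes with $d\ge\omega n/2$, and define the cone
$$\mathcal C=\big\{y\in\mathbb R^n:\ y_{I_j}>y_l\text{ for all }j\text{ and all }l\in R_j\setminus\{I_j\}\big\}.$$
If $\mathbf X_S\beta\in\mathcal C$, then scaling $\beta$ up shows that $S$ is saturated.

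**Lemma 7.** *Fix $\epsilon\in(0,1/8)$ and let $D=\lceil(1-3\epsilon)d\rceil$. There are $\mathcal C'\subset\mathcal C$ and $\nu=\nu(\epsilon,\omega)>0$ such that the following holds for large $n$. Let $y,y'$ be jointly normal, each $N(0,\mathbf I_n)$, with cross-covariance $\varrho\mathbf I_n$, $0\le\varrho<1$. Put $t=\{(1-\varrho)/(1+\varrho)\}^{1/2}$. Then*
$$\Pr(y\in\mathcal C')=\{1-o(1)\}e^{-\Lambda},\qquad \Pr(y,y'\in\mathcal C')\le\min\big\{e^{-2\Lambda}t^{-n},\ e^{-\Lambda}(1+\nu nt)^{-D}\big\}.$$

### Proofs of main theoretical results in Section 3.2

**Proof of Theorem 1:** Apply Lemma 4 with $\Omega$ the whole sample space, and then Lemma 5. □

**Proof of Corollary 1:** It suffices to consider $S\supset\mathcal M$. Let $k=|S\setminus\mathcal M|$ and $\bar k=k+s$. The case $\bar k=0$ is trivial. Otherwise put $x_k=k\ln p+s\ln s+\bar kb$. Then
$$1\le x_k/\bar k\le(3+c_2)\Gamma\ln p,\qquad \binom pk\bar k^{\bar k}\le p^ks^se^{2\bar k},$$
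where the second bound uses $(\bar k/k)^k\le e^s$ and $(\bar k/s)^s\le e^k$. By Theorem 1, the probability that (1) fails for some $S$ with this $k$ is at most
$$\binom pk\bar k^{\bar k}\big\{\Gamma^{c_1}(x_k/\bar k)^2\big\}^{\bar k}e^{-x_k}\le\big\{e^2(3+c_2)^2\Gamma^{c_1+2-c_2}\big\}^{\bar k}\le(2\Gamma)^{-\bar k}$$
for large $c_2$. The sum over $\bar k\ge1$ is at most $1/\Gamma$. □

**Proof of Theorem 2:** We work on the event that (1) and the bounds on $\xi$ hold. For large $n$, $\xi-\xi^*\ge(\epsilon/2)\ln n$ and $s(b+\ln s)=O(\ln n)$. Suppose $\mathrm{IC}_\xi(S)\le\mathrm{IC}_\xi(\mathcal M)$, and let $k=|S\setminus\mathcal M|$. Since $\hat\ell_{\mathcal M}\ge\ell(\theta^0)$,
$$\xi(|S|-s)\le\hat\ell_S-\ell(\theta^0)\le k\xi^*+O(\ln n).\tag{3}$$

(i) If $S\supsetneq\mathcal M$, then (3) bounds $k$ by a constant. It also gives
$$\hat\ell_S-\ell(\theta^0)>x_k:=k(\ln p+2\ln\ln p)+\tfrac23\epsilon\ln n .$$
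Take $y=\frac13\epsilon\ln n$. Theorem 1 and Condition (C) give $\Pr(\Omega_y)\to1$. Apply Lemma 6 with $a'\in(a,1/3)$ and with $V$ spanned by the columns in $S\setminus\mathcal M$. As $x_k=O(\ln p)$, the probability that $\Omega_y$ holds and such an $S$ exists is, for each $k$, at most
$$p^k\Gamma^Ax_k^{2k}e^{y-x_k}=O(\Gamma^An^{-\epsilon/3})\to0 .$$

(ii) If $S\not\supset\mathcal M$, then (3) and $|S|\ge k$ give $k=O(\ln p/\ln n)$. Hence $|S|\le\ln p$ for large $n$. By (3), some $h=\mathbf X_S\beta-\theta^0$ has $G(h)\ge-s\xi-1$. By (1) applied to $S\cup\mathcal M$, $G(h/2)=o\{(\ln p)^2\}$. Lemma 2 now gives $H(h)\le x:=3(\ln p)^2$.

Apply Lemma 3 with this $x$ to the column space of every $\mathbf X_{S\cup\mathcal M}$ with $|S|\le\ln p$. There are at most $\exp\{2(\ln p)^2\}$ such spaces, so with probability tending to 1 its conclusion holds for all of them. Then $N(h+z\mathbf 1)\le3\Gamma^{c_0}(\ln p)^2$ for some $z$, contradicting Condition (E). □

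**Proof of Theorem 3:** We use a second moment argument over coefficient vectors with one nonzero entry per block, as in sparse regression codes [13]. Here the nonzero entries vary continuously, which produces the second-order term.

Condition on outcomes with $d\ge\omega n/2$, an event whose probability tends to 1. Then $\Lambda=d\ln n-O(n)$, and
$$k:=\lfloor\Lambda/\xi_*\rfloor=\{1+o(1)\}d\ln n/\ln p .$$
In particular, $k\le d/2$ and $\xi_*=o(k)$. Since $\kappa>2$, we can fix $\epsilon\in(0,1/8)$ with
$$(1-\epsilon)(1-1/\kappa)+(1-3\epsilon)/2>1.\tag{4}$$

Form $k$ disjoint blocks of $P=\lfloor p/k\rfloor$ columns. Choose one column uniformly from each block, give the chosen columns iid coefficients uniform on $[1,2]$, and normalize the vector to unit length. Let $\mu$ be the resulting law and put $Z=\mu\{\beta:\mathbf X\beta\in\mathcal C'\}$. By Lemma 7, $\mathrm EZ=\{1-o(1)\}e^{-\Lambda}$. Since $\Pr(Z>0)\ge(\mathrm EZ)^2/\mathrm EZ^2$, it suffices to prove $e^{2\Lambda}\mathrm EZ^2\le1+o(1)$.

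Let $\beta,\beta'$ be independent draws from $\mu$. They share $L\sim\mathrm{Bin}(k,1/P)$ columns, and the correlation $\varrho=\beta^\top\beta'$ satisfies
$$0\le\varrho\le4L/k,\qquad 1-\varrho=\tfrac12\|\beta-\beta'\|^2\ge(k-L)/(4k).$$
We split $e^{2\Lambda}\mathrm EZ^2$ into three parts and apply Lemma 7 to each.

*Part 1: $L\le(1-\epsilon)k$.* Here $\varrho\le1-\epsilon/4$, so $t^{-n}=\exp(n\operatorname{artanh}\varrho)\le e^{AnL/k}$. The contribution is at most
$$\mathrm Ee^{AnL/k}\le\exp(ke^{An/k}/P)\to1,$$
because $e^{An/k}=p^{o(1)}$ and $k/P\le n^2/p\le p^{2/\kappa-1}$.

*Part 2: $(1-\epsilon)k<L<k$.* Here $t\ge(8k)^{-1/2}\ge(4n)^{-1/2}$. The contribution is at most
$$2^kP^{-(1-\epsilon)k}e^{\Lambda}(\nu\sqrt n/2)^{-D}.$$
Since $k\ln P\ge\{1-1/\kappa-o(1)\}d\ln n$, this tends to 0 by (4).

*Part 3: $L=k$.* The quantity $t$ is the tangent of half the angle between $\beta$ and $\beta'$. If $t\le z$, the unnormalized coefficients of $\beta'$ lie in a cylinder about the line through $\beta$, with length $2\sqrt k$ and radius $4z\sqrt k$. Its volume gives $\Pr(t\le z\mid L=k)\le(cz)^{k-1}$. As $k\le D$,
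$$
\begin{aligned}
\mathrm E\{(1+\nu nt)^{-D}\mid L=k\}&\le\Big(\frac c{\nu n}\Big)^{k-1}\int_0^\infty\frac{Dz^{k-1}}{(1+z)^{D+1}}\,dz\\
&=\Big(\frac c{\nu n}\Big)^{k-1}\binom{D-1}{k-1}^{-1}\le\Big(\frac{Ak}{n^2}\Big)^{k-1}.
\end{aligned}
$$
Multiplying by $e^\Lambda P^{-k}$ bounds the contribution by
$$n^2\exp\big[\Lambda-k\{\ln p+2\ln(n/k)-A_1\}\big],$$
where $A_1$ depends only on $\omega$ and $\kappa$. Now $\Lambda\le(k+1)\xi_*$ and $n/k\ge\{1-o(1)\}\ln p/\ln n$. With $c_3=A_1+2$, the bound is at most $n^2\exp(\xi_*-k)\to0$. □

**Proof of Corollary 2:** With $s=0$, (1) reads $\Lambda+\hat\ell_S\le|S|\xi^*$. Together with Theorem 3, this gives (i) and the first claim of (ii).

For the second claim, compare a minimizer $S$ with the model of Theorem 3 to get $\hat\ell_S-\xi|S|\ge-\xi\Lambda/\xi_*$. Using $\hat\ell_S\le\min(0,|S|\xi^*-\Lambda)$, we obtain
$$\frac{\xi_*-\xi}{\xi^*-\xi}\cdot\frac\Lambda{\xi_*}\le|S|\le\frac\Lambda{\xi_*}.$$
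The first ratio tends to 1, which proves (ii).

For (iii), let $k$ be the size in (i). Half the penalty of that model is at most
$$k\big\{\tfrac12\ln n+\ln(ep/k)\big\}=k\big\{\ln p+\ln(\ln p/\ln n)-\tfrac12\ln n+O(1)\big\}<k\xi_*\le\Lambda .$$

For (iv), condition on outcomes with $d\ge\omega n/2$. The score $\nabla\ell(0)$ is the sum of the vectors $\mathbf 1_{\{I_j\}}-\mathbf 1_{R_j}/r_j$, which are mutually orthogonal. With $\Sigma=-\nabla^2\ell(0)$, it follows that
$$\sigma^2:=\|\nabla\ell(0)\|^2=\sum_j(1-1/r_j)=\operatorname{tr}\Sigma\asymp n,\qquad 0\preceq\Sigma\preceq\ln(en)\mathbf I_n .$$
The normal tail bound, the lower tail bound for Gaussian quadratic forms, and Gaussian concentration show that, with probability tending to 1, every column $g$ satisfies
$$|g^\top\nabla\ell(0)|\le\sigma\sqrt{2\ln p},\qquad g^\top\Sigma g\ge\sigma^2-3\sigma\sqrt{\ln p\,\ln(en)},\qquad \|g\|_3\le An^{1/3}.$$
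For $|z|\le4\sqrt{\ln p}/\sigma$ we have $\|zg\|_\infty=o(1)$, so the third derivative of $z\mapsto G(zg)$ is $O(\|g\|_3^3\ln n)$. On this interval, since $a<1/3$,
$$G(zg)\le\sigma|z|\sqrt{2\ln p}-\sigma^2z^2/2+o(1).$$
The right side is at most $\ln p+o(1)$ and is negative at both endpoints. By concavity, no single covariate gains more than $\ln p+o(1)$. □

**Proof of Corollary 3:** In both cases $\xi=\ln p+2a^*\ln n+O_p(1)$, while $2\ln\ln p=2a\ln n+O(1)$. Apply Theorem 2 and Corollary 2(ii). □

### Proofs of Lemmas

**Proof of Lemma 1:** This is the usual martingale property of partial likelihood ratios; see [14]. Given the censoring times, the earlier failures and the time of the $j$th event, $I_j$ has law $w_j^0$. The partial products of $q(I_j\mid R_j)/w_j^0(I_j)$, held constant after the last event, therefore form a martingale with mean 1. Markov's inequality completes the proof. □

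**Proof of Lemma 2:** Direct calculation and $-\ln u\ge1-u$ give
$$G(h/2)-\tfrac12G(h)=-\sum_j\ln\sum_{i\in R_j}\sqrt{w_j^h(i)w_j^0(i)}\ge\tfrac12H(h).$$
For the second claim, follow a ray from 0 along which $G$ exceeds $x$, and let $h$ be the first point with $G(h)=x$. Then $G(h/2)\le x$. □

**Proof of Lemma 3:** Choose $t_0$ with $\int_0^{t_0}\lambda_0=\omega e^{-B}/2$. Then $\Pr(T_i\le t_0)\le\omega/2$, and Condition (B) gives $\Pr(Y_i>t_0)\ge\omega/2$. By independence,
$$\Pr(T_i\le t_0<C_i)\ge\pi_0:=\omega^2e^{-2B}/8 .$$
If $x\ge\pi_0n/8$, the claim follows from $N\le n$. Otherwise, Chernoff's bound shows that at least $\pi_0n/2$ events occur by time $t_0$, except with probability $e^{-x}$.

If $H(h)\le x$, one of these events contributes at most $2x/(\pi_0n)$ to $H(h)$. Its risk set $R_j$ contains $R^*=\{i:Y_i>t_0\}$. On $R_j$ we have $w_j^0(i)\ge e^{-2B}/n$ and $w_j^h(i)=w_j^0(i)e^{h_i+z}$ for some $z$. Since $(e^{u/2}-1)^2\ge\min(1,u^2)/7$,
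$$\sum_{i\in R^*}\min\{1,(h_i+z)^2\}\le14e^{2B}x/\pi_0.\tag{5}$$

It remains to pass from $R^*$ to all subjects. There are at most $(2n+1)^{k+1}$ sets of the form $F=\{i:|g_i|>1\}$ with $g\in W$. For each, independence gives $\mathrm Ee^{-|F\cap R^*|}\le e^{-\omega|F|/4}$. Thus, except with probability $e^{-x}$, all of them satisfy
$$|F|\le(4/\omega)\big\{|F\cap R^*|+x+(k+1)\ln(2n+1)\big\}.$$
Apply this to $F=\{i:(h_i+z)^2>u\}$, integrate over $u\in(0,1)$, and use (5). □

**Proof of Lemma 4:** We construct a random set $J$, independent of the data, such that for each fixed $h\in W$ with $N(h)\le m$,
$$\Pr\big(|J|\le25m,\ \|h_{J^c}\|_\infty\le1\big)\ge\Gamma^{-ck}.\tag{6}$$
The construction combines random sampling as in [15], the leverage score argument of [16], and the Gaussian shift proof of the dual Sudakov inequality [17]. Heavy coordinates for truncated losses such as $N$ were also studied in [18].

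Let $k'=k+1$. Put each subject into a set $Q$ independently with probability $\pi=k'/m\le1/2$. Define
$$\chi_i(Q)=\sup\{g_i^2:g\in W,\ \|g_Q\|\le1\},\qquad J_Q=\{i:\chi_i(Q)>1\}.$$
Let $W_Q=\{g_Q:g\in W\}$. For $i\notin J_Q$ there is $a_i\in W_Q$ with $\|a_i\|\le1$ and $g_i=a_i^\top g_Q$ for all $g\in W$. Draw a standard normal vector $Z$ in $W_Q$, and set
$$J=J_Q\cup\{i\notin J_Q:|a_i^\top Z|>1/2\}.$$

Fix $h$ and let $F=\{i:|h_i|>1\}$, so $|F|\le m$. The event $Q\cap F=\emptyset$ has probability at least $(1-\pi)^m\ge4^{-k'}$. Condition on it. Then $\mathrm E\|h_Q\|^2\le\pi m=k'$.

If $i\in J_Q$, then $\chi_i(Q\cup\{i\})>1/2$, and the latter event is independent of $\{i\in Q\}$. Also $\sum_{i\in Q}\chi_i(Q)=\dim W_Q\le k'$. Therefore
$$\pi\,\mathrm E|J_Q\setminus F|\le\mathrm E\big|\{i\in Q:\chi_i(Q)>1/2\}\big|\le2k' .$$
By Markov's inequality, with conditional probability at least $1/2$ we have both $\|h_Q\|^2\le4k'$ and $|J_Q|\le9m$.

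Fix such a $Q$. Let $\mathcal T=\{z\in W_Q:|a_i^\top z|\le1/4\text{ for all }i\notin J_Q\}$ and $u=4\sqrt{2\ln(4n)}$. The symmetry of $\mathcal T$, rescaling, and a union bound give, in turn,
$$\Pr(Z\in h_Q+\mathcal T)\ge e^{-2k'}\Pr(Z\in\mathcal T)\ge e^{-2k'}u^{-k'}\Pr(Z\in u\mathcal T)\ge\tfrac12(e^2u)^{-k'}.$$
On this event $|h_i|\le3/4$ outside $J$, and $|h_i|>1/4$ on $J\setminus J_Q$. Hence $|J|\le9m+16m$, and (6) follows.

Suppose $\sup_VG>x$ and the conclusion of Lemma 3 holds. By Lemma 2, some $h\in W$ has $G(h)=x$, $H(h)\le x$ and $N(h)\le m$. Given such data, (6) shows that $|J|\le25m$ and $\mathcal B_J$ both hold with probability at least $\Gamma^{-ck}$. Fubini's theorem completes the proof. □

**Proof of Lemma 5:** We divide the possible vectors $h$ into cells, and bound the likelihood on each cell by that of one rule to which Lemma 1 applies.

*Step 1: the cells.* Let $W_0=\{h\in W:\sum_{i\notin J}h_i=0\}$, using the constraint $h_1=0$ instead if $J^c$ is empty. Then $\dim W_0\le k$. After a constant is subtracted, the vector in $\mathcal B_J$ belongs to the nonrandom set
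$$\mathcal K=\{h\in W_0:\|h_{J^c}\|_\infty\le2,\ \|h_{J^c}\|^2\le m\}.$$
Write $\theta=\theta^0+h$ and $\theta'=\theta^0+h'$, and put
$$L=B+2+2\ln n,\qquad \gamma=e^{2B+4}\ln(en),\qquad \alpha=k/(\gamma m).$$
Let $\phi$ be truncation to $[-L,L]$. We claim there are at most $\Gamma^cx^2$ affine functions such that any $h,h'\in\mathcal K$ with the same pattern satisfy the following.

- (a) The numbers $\varepsilon_i=\sum_{l\in J}|\phi(\theta_l-\theta_i)-\phi(\theta'_l-\theta'_i)|$ satisfy $\sum_{i\in J}\varepsilon_i\le k+1$.
- (b) For $i,l\in J$, $\theta_l-\theta_i\le L$ if and only if $\theta'_l-\theta'_i\le L$.
- (c) For $i\in J$, either $|\theta_i-\theta'_i|\le\alpha$, or both are at least $2L$, or both are at most $-2L$.
- (d) $\|h_{J^c}-h'_{J^c}\|\le\alpha$.

Property (b) needs $M=|J|^2$ functions. For (c), compare each $\theta_i$ with the points of $\alpha\mathbb Z\cap[-2L-1,2L+1]$. For (d), take an orthonormal basis of $E=\{h_{J^c}:h\in W_0\}$, and compare each coordinate with a grid of mesh $\alpha/\sqrt k$ covering $[-\sqrt m,\sqrt m]$. Together these use at most $c\gamma Lm^2$ functions.

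For (a), assume $M\ge1$ and use the sampling argument of [19]. Consider the functions $\theta_l-\theta_i-z$ with $i,l\in J$ and $z\in M^{-1}\mathbb Z\cap[-L,L]$. There are $T_0\le M(2LM+1)$ of them, with at most $(T_0+1)^k$ patterns. Two points violating (a) have patterns that differ in more than $kM$ places. A random sample of $T$ functions misses all these places with probability at most $\exp\{-Tk/(2LM+1)\}$. By a union bound over pairs of patterns, some sample of size $\lceil2(2LM+1)\ln(T_0+1)\rceil$ enforces (a). Since $M\le\min(625m^2,n^2)$, the claim follows.

There are thus at most $(e\Gamma^cx^2/k)^k$ cells. Fix a representative $h'\in\mathcal K$ in each.

*Step 2: subjects outside $J$.* Let $\ell^\circ$ be the log partial likelihood of the subsample $J^c$. Its risk sets at event times have distinct sizes, so $0\preceq-\nabla^2\ell^\circ(\theta^0+h)\preceq\gamma\mathbf I$ whenever $\|h_{J^c}\|_\infty\le2$.

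Apply Lemma 1 to this subsample at each point $v$ of a $1/2$-net of the unit sphere of $E$, with at most $5^k$ points. Except with probability $e^{-x}$, all of them satisfy
$$v^\top\nabla\ell^\circ(\theta^0)\le\ell^\circ(\theta^0+v)-\ell^\circ(\theta^0)+\gamma/2\le x+2k+\gamma/2 .$$
The projection of $\nabla\ell^\circ(\theta^0)$ onto $E$ then has norm at most $2x+4k+\gamma\le\gamma m$. By concavity and (d), every $h$ in the cell of $h'$ satisfies
$$\ell^\circ(\theta)-\ell^\circ(\theta')\le(\gamma m+\gamma\sqrt m)\alpha\le2k.\tag{7}$$

*Step 3: subjects in $J$.* Regard the failing subject as chosen in two stages. The first stage selects either an element of $R_j\cap J$ or the block $R_j\setminus J$. The second stage, if needed, selects within that block. Let $\pi_j$ and $\pi'_j$ be the probabilities of the observed first-stage choice under $\theta$ and $\theta'$. Then $\ell(\theta)=\sum_j\ln\pi_j+\ell^\circ(\theta)$. Consider an event with $\pi_j>n^{-2}$.

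Suppose first that $I_j=i\in J$. Then $\theta_l-\theta_i<2\ln n$ on $R_j$, and we claim that
$$\theta'_l-\theta'_i\le\max(\theta_l-\theta_i,-L)+\varepsilon_i+2\alpha\qquad(l\in R_j).$$
For $l\in J$ this follows from (b) and the definition of $\varepsilon_i$. For $l\notin J$ we have $|\theta_l|,|\theta'_l|\le B+2$, hence $\theta_i>-L$, and it follows from (c) and (d). Exponentiating and summing over $l$ gives $1/\pi'_j\le e^{\varepsilon_i+2\alpha}(1/\pi_j+1/n)$. Therefore
$$\ln(\pi_j/\pi'_j)\le\varepsilon_i+2\alpha+1/n.\tag{8}$$

Suppose next that $I_j\notin J$. Put $u=\ln\sum_{l\in R_j\setminus J}e^{\theta_l}$, and define $u'$ likewise. Then $|u-u'|\le\alpha$, both lie in $[-B-2,B+2+\ln n]$, and $1/\pi_j=1+\sum_{l\in R_j\cap J}e^{\theta_l-u}$. Each $\theta_l$ in this sum is below $u+2\ln n<2L$. By (c), $\theta'_l-u'\le\max(\theta_l-u+2\alpha,-L)$. Hence $\pi_j/\pi'_j\le1+(e^{2\alpha}-1)(1-\pi_j)+1/n$, and
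$$\ln(\pi_j/\pi'_j)\le4\alpha\,w_j^h(J)+1/n.\tag{9}$$

*Step 4: one rule per cell.* Define $q$ as the two-stage rule under $\theta'$, except that with probability $1/n$ the first stage is uniform on its at most $n$ options. It gives the observed first-stage choice probability at least $\max\{(1-1/n)\pi'_j,n^{-2}\}$. Events with $\pi_j\le n^{-2}$ therefore need no comparison.

If $H(h)\le x$, then (2) gives $\sum_jw_j^h(J)\le2e^{2B}|J|\ln(en)+2x\le2\gamma m$. Combining (7)–(9), (a) and $-n\ln(1-1/n)\le2$, we get
$$\ell(\theta)-\sum_j\ln q(I_j\mid R_j)\le2k+(k+1)+2\alpha|J|+8\alpha\gamma m+3\le16k .$$
Lemma 1 and a union bound over the cells yield $\Pr(\mathcal B_J)\le e^{-x}+(e\Gamma^cx^2/k)^ke^{16k-x}$. □

**Proof of Lemma 6:** Apply Lemma 4 to $U+V$, so that $W=U+V+\mathrm{span}(\mathbf 1)$ and $m^3=o(n)$. It suffices to bound $\Pr(\Omega_y\cap\mathcal B_J)$ for fixed $J$ with $|J|\le25m$.

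*Step 1: a nonrandom projection.* Define $\hat{\mathcal I}(g,v)=\sum_jF(R_j\setminus J)$, where
$$F(R)=\frac{\sum_{i,l\in R}e^{\theta_i^0+\theta_l^0}(g_i-g_l)(v_i-v_l)}{2\max\big(\sum_{i\in R}e^{\theta_i^0},\ e^{-B}\omega n/4\big)^2}.$$
On $\Omega_y$ we have $|R_j\setminus J|\ge\omega n/4$, so $F(R_j\setminus J)$ is the covariance $\mathrm{cov}_j(g,v)$ under $w_j^0$ conditioned on $J^c$.

The form $\mathcal I=\mathrm E\hat{\mathcal I}$ is positive semidefinite, vanishes on constants, and satisfies $\mathcal I(v,v)\le A\|v_{J^c}\|^2$. For distinct subjects $u,i,l$, the event $\{\delta_u=1,Y_i\ge\tau,Y_l\ge\tau\}$ has probability at least $\omega^3$. Thus, for $g\in U$,
$$\mathcal I(g,g)\ge\frac1{An}\sum_{i,l\notin J}(g_i-g_l)^2\ge\frac1A\big(2\|g\|^2-8|J|\|g\|_\infty^2\big)\ge\frac{\|g\|^2}A,$$
by Condition (D). The $\mathcal I$-orthogonal projection $\Pi:W\to U$ is therefore well defined, and $\|\Pi f\|\le A\|f_{J^c}\|$. Moreover, $f-\Pi f\in V'+\mathrm{span}(\mathbf 1)$ for all $f\in W$, where $V'=\{v-\Pi v:v\in V\}$ is nonrandom and has dimension at most $k$.

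*Step 2: concentration.* Let $g\in U$ and $v$ be unit vectors, with $v$ supported on $J^c$. Then $|F(R)|\le A/n$, and adding or removing subject $i$ changes $F(R)$ by at most $An^{-3/2}(|v_i|+n^{-1/2})$. Changing $(Y_i,\delta_i)$ therefore changes $\hat{\mathcal I}(g,v)$ by at most $An^{-1/2}(|v_i|+n^{-1/2})$. The squares of these bounds sum to at most $A/n$.

Apply the bounded differences inequality to orthonormal bases of $U$ and of $\{h_{J^c}:h\in W\}$, which have bounded size. Except with probability $Ae^{-x}$,
$$|\hat{\mathcal I}(g,h)-\mathcal I(g,h)|\le A\sqrt{x/n}\,\|g\|\|h_{J^c}\|\qquad(g\in U,\ h\in W).\tag{10}$$

*Step 3: additivity.* On $\Omega_y\cap\mathcal B_J$, let $f$ be the vector in the definition of $\mathcal B_J$. Put $g=\Pi f$ and $h=f-g$. Then $\|g\|,\|h_{J^c}\|\le A\sqrt m$ and $\|g\|_\infty\le\zeta:=A\sqrt{m/n}$. Write $\mathrm E_j^f$ and $\mathrm{var}_j^f$ for moments under $w_j^f$. We have
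$$
\begin{aligned}
G(f)-G(h)-G(g)&=\sum_j\big(\ln\mathrm E_j^fe^{-g}+\ln\mathrm E_j^0e^{g}\big)\\
&=\sum_j\big(\mathrm E_j^0g-\mathrm E_j^fg+\tfrac12\mathrm{var}_j^fg+\tfrac12\mathrm{var}_j^0g\big)+O(n\zeta^3).
\end{aligned}
$$
Condition both laws on $J^c$, where $|f_i|\le1$ and the weights are $O(1/n)$, and expand in $f$. This gives
$$\mathrm E_j^fg-\mathrm E_j^0g=\mathrm{cov}_j(g,f)+O\big[\zeta\{m/n+w_j^f(J)+w_j^0(J)\}\big].$$
Since $\sum_jw_j^0(J)\le Am$, (2) shows that these errors sum to $O(\zeta m)$.

By a total variation bound, each of the two variances differs from $\mathrm{cov}_j(g,g)$ by at most $A\zeta^2\{\|(w_j^f)^{1/2}-(w_j^0)^{1/2}\|+w_j^0(J)\}$. As $H(f)\le x$, these errors sum to $O\{\zeta^2(\sqrt{nx}+m)\}$. Using $\mathcal I(g,h)=0$ and (10), we conclude that
$$G(f)-G(h)-G(g)=-\hat{\mathcal I}(g,h)+O(m^{3/2}n^{-1/2})=o(1).$$
Hence $\sup_{V'}G>x-y-2$. Theorem 1, applied to $V'$, completes the proof. □

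**Proof of Lemma 7:** Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The variables $e_i=-\ln\Phi(y_i)$ are iid standard exponential, and $y\in\mathcal C$ means that $e_{I_j}$ is the minimum over $R_j$ for every $j$. By lack of memory, $\Pr(y\in\mathcal C)=\prod_jr_j^{-1}=e^{-\Lambda}$. Given this event, the variables $E_j=r_j(e_{I_j}-e_{I_{j-1}})$, with $e_{I_0}=0$, are iid standard exponential.

Let $j_0=\lceil\epsilon d\rceil$, $y_0=\Phi^{-1}(e^{-\epsilon\omega/4})>0$ and $\mathcal C'=\mathcal C\cap\{y_{I_{j_0}}\le y_0\}$. Since $e_{I_{j_0}}\ge n^{-1}\sum_{j\le j_0}E_j$, the law of large numbers gives the first claim.

Because $2y^\top y'\le\|y\|^2+\|y'\|^2$, the joint density of $(y,y')$ is at most $t^{-n}$ times that of two independent $N\{0,(1+\varrho)\mathbf I_n\}$ vectors. As $\mathcal C$ is a cone, this gives the bound $e^{-2\Lambda}t^{-n}$.

For the other bound, write $y,y'=\{(1+\varrho)/2\}^{1/2}(u\pm tv)$ with independent standard normal vectors $u,v$. If both lie in $\mathcal C'$, then $u\in\mathcal C$, $u_{I_{j_0}}\le\sqrt2y_0$, and
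$$t|v_{I_j}-v_{I_{j-1}}|<g_j:=u_{I_{j-1}}-u_{I_j}\qquad(j>j_0).$$
Given $u$, reveal the $v_{I_j}$ in order. These inequalities then have probability at most $\prod_{j>j_0}\min(1,g_j/t)$.

The ratio $\Phi/\varphi$ is bounded on $(-\infty,\sqrt2y_0]$. Hence $g_j\le AE_j/r_j$ for $j>j_0$, where the $E_j$ are now computed from $u$. For $z>0$,
$$\mathrm E\min(1,E_j/z)=(1-e^{-z})/z\le(1+z/2)^{-1}.$$
It follows that
$$\Pr(y,y'\in\mathcal C')\le e^{-\Lambda}\prod_{j>j_0}\{1+tr_j/(2A)\}^{-1}.$$
For large $n$, at least $D$ indices satisfy $j_0<j\le(1-\epsilon)d$, and each has $r_j\ge\epsilon d\ge\epsilon\omega n/2$. □
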